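# Minimax estimation of causal effects with an instrument whose first stage changes sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity assumptions identify the average treatment effect as the mean of the conditional Wald estimand, without requiring the instrument to push everyone in the same direction. However, a continuous first stage that changes sign must vanish somewhere, and the usual efficiency theory then fails. We determine the minimax exponent in this setting. Suppose the instrument and treatment are binary, the outcome is bounded, and the covariate density and regression functions on $[0,1]^d$ are Hölder smooth of order $\beta>1$. Suppose also that the density and instrument propensities are bounded below, and that the first stage crosses zero transversally. Then the minimax error for the average treatment effect, and for the effect among the treated, is $n^{-r+o(1)}$, where
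$$
r=\min\left\{\frac{\beta}{2\beta+1},\ \frac{4\beta-2}{4\beta+d+1},\ \frac{\beta^2}{2\beta+d}\right\}.
$$
All three regimes occur, and the lower bounds hold even in a randomized trial with a known covariate distribution. We also modify the usual one-step estimator. Under sup-norm conditions on the nuisance estimates and a nondegenerate outcome variance, the resulting intervals are uniformly valid whether or not the sign changes.

## 1 Introduction

An instrumental variable (IV) can reveal the effect of a treatment despite unmeasured confounding, provided the analyst adds a structural assumption to the core IV conditions. One choice is monotonicity, which identifies an effect among compliers (Imbens and Angrist, 1994). Another is some form of homogeneity, which identifies the average treatment effect (ATE) or the average effect among the treated (ATT) (Robins, 1994; Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021). Part of the appeal of homogeneity is that the instrument may encourage some subjects and discourage others.

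Levis, Kennedy and Keele (2024) organize these assumptions around the conditional Wald estimand $\Psi=\gamma/\delta$. Here $\gamma(X)$ and $\delta(X)$ are the effects of the instrument on the outcome and on the treatment, given covariates $X$. The ATE and ATT are means of this ratio, and those authors construct root-$n$ efficient estimators of both. Identification needs only $\delta(X)\neq0$ almost surely. In contrast, their remainder bounds (Remark 3) take the estimated first stage to be bounded away from zero.

The difference matters when the direction of encouragement depends on the covariates. A continuous function on a connected set that is bounded away from zero has a single sign. If a Lipschitz first stage does change sign, the ATE can remain identified, but the usual influence function is in general not even integrable. It is then unclear how well the ATE can be estimated, or by what method.

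In this paper we answer both questions for Hölder models in which the first stage crosses zero transversally. First, we show that the minimax exponent is the smallest of three quantities, and is always below $1/2$. One quantity reflects the lack of information near the zero set of $\delta$, and does not depend on dimension. The second reflects fine-scale correlation between $\gamma$ and $\delta$ near that set. The third reflects uncertainty about where the set lies. Second, we construct a higher-order estimator that attains the exponent, up to an arbitrarily small loss, for every $\beta>1$ and every $d$. Third, when the nuisance functions are smooth enough, we obtain the optimal rate and valid intervals from a small change to the usual one-step estimator.

### 1.1 Other Related Work

A first stage whose sign depends on covariates is often discussed under the name weak monotonicity (Słoczyński, 2020; see also arXiv:2612.20223). That work concerns effects weighted by the strength of the instrument, and such weights cancel the singularity studied here. Smucler, Robins and Rotnitzky (2025) establish limits on confidence sets when instruments can be arbitrarily weak. Our instrument is strong away from a hypersurface.

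Small denominators are known to slow estimation (Khan and Tamer, 2010). Graham and Powell (2012) obtain a one-dimensional nonparametric rate in a panel model in which an *observed* denominator crosses zero. Ma and Wang (2020) and Sasaki and Ura (2022) correct the bias caused by trimming, and Ma et al. (2023) and Dorn (2025) study doubly robust estimators under weak overlap. Our regularization is a version of bias-corrected trimming. The exponent $\beta/(2\beta+1)$ also arises for integrals over hypersurfaces (Chen and Gao, 2025). To our knowledge, the other two exponents are new, as is a matching minimax theory for an unknown denominator that crosses zero.

For smooth integral functionals the classical exponent is $\min\{1/2,\,4\beta/(4\beta+d)\}$ (Birgé and Massart, 1995; Robins et al., 2009). Our upper bound uses the truncated higher-order expansions developed for such problems (Kerkyacharian and Picard, 1996; Robins et al., 2008; Tchetgen et al., 2008). The added ingredient is a cancellation estimate for singular derivatives. Our lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999), adapted to the constraint that $\gamma$ must vanish wherever $\delta$ does.

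## 2 Notation and Core Assumptions

We observe $n$ independent copies of $O=(X,Z,A,Y)\sim P$. The covariates $X\in[0,1]^d$ have density $f$, the instrument $Z$ and treatment $A$ are binary, and $Y\in[0,1]$. Following Levis et al. (2024), let
$$
\pi_z(X)=P[Z=z\mid X],\qquad \lambda_z(X)=\mathbb E(A\mid X,Z=z),\qquad \mu_z(X)=\mathbb E(Y\mid X,Z=z).
$$
Set $\gamma=\mu_1-\mu_0$, $\delta=\lambda_1-\lambda_0$, $\Psi=\gamma/\delta$ and $\rho(X)=P[A=1\mid X]$. The targets are
$$
\xi(P)=\mathbb E\{\Psi(X)\},\qquad \zeta(P)=\frac{\mathbb E\{\rho(X)\Psi(X)\}}{P[A=1]}.
$$
Under any of Propositions 1–5 of that paper, $\xi$ is the ATE. Under its Proposition 6, $\zeta$ is the ATT.

Let $\mathcal H(\beta,L)$ contain the functions whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, with those of top order Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Fix $\beta>1$, $L\ge1$ and $0<c\le1/8$.

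**Assumption 1 (Bounded Effect).** $|\gamma|\le|\delta|$.

**Assumption 2 (Smoothness and Overlap).** The functions $f,\pi_z,\lambda_z,\mu_z$ lie in $\mathcal H(\beta,L)$, and $f,\pi_z\ge c$, for $z=0,1$.

**Assumption 3 (Transversal Crossing).** Whenever $|\delta(x)|\le c$, there is a coordinate $i$ with $c\le x_i\le1-c$ and $|\partial_i\delta(x)|\ge c$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3.

Assumption 1 holds whenever $\Psi$ is a conditional causal effect, because $Y\in[0,1]$. Assumption 2 concerns only observable functions, and we assume no smoothness of $\Psi$. Assumption 3 says that the first stage has nonzero slope where it is small. The restriction on $x_i$ keeps the zero set from meeting the boundary tangentially. First stages with $|\delta|>c$ everywhere are included.

**Remark 1.** Transversality is the generic way to change sign. Suppose $\delta$ is $d$ times continuously differentiable. By Sard's theorem on each face of the cube, and compactness, $\delta-u$ satisfies Assumption 3 for almost every constant $u$, with some $c>0$.

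For illustration, let $Z$ indicate care by a surgeon with a high overall tendency to operate. Such preferences need not rank all patients alike (Swanson et al., 2015). Suppose these surgeons operate more often than their colleagues on robust patients, and less often on frail ones. Then the first stage passes through zero at some intermediate frailty, which may depend on the other covariates.

We write $\lesssim$ for inequality up to a constant that may depend on $\beta,d,L,c$ and fixed tuning constants, but not on $n$ or $P$. Rate statements are for sufficiently large $n$. All proofs are in the Appendices.

## 3 Minimax Rates for Causal Contrasts

Our lower bounds use a simple family of randomized trials with binary outcomes. Write $\tilde Z=2Z-1$, $\tilde A=2A-1$ and $\tilde Y=2Y-1$. Given functions with $|\delta|\le1/2$ and $|\Psi|\le1/3$, let $P_{\delta,\Psi}$ have density
$$
1+\delta(X)\tilde Z\tilde A+\delta(X)\Psi(X)\tilde Z\tilde Y \tag{1}
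$$
with respect to the uniform law on $[0,1]^d\times\{0,1\}^3$. Then $X$ is uniform, $Z$ is an independent fair coin, the first stage is $\delta$, and $\gamma=\delta\Psi$. Also $\rho\equiv1/2$, so that $\zeta=\xi$.

**Lemma 1.** *Each law (1) arises from an IV model with an unmeasured confounder $U$ in which $Z$ is randomized and the exclusion restriction holds. In this model $\Psi$ is the conditional ATE and ATT, and $U$ modifies neither the additive effect of $Z$ on $A$ nor that of $A$ on $Y$.*

Thus the lower bounds hold even when both no-interaction conditions of Wang and Tchetgen Tchetgen (2018) are known to be true.

### 3.1 A Known First Stage

Any smooth change of sign, transversal or not, rules out the root-$n$ rate.

**Proposition 1.** *Fix $\delta\in\mathcal H(\beta,L)$ that takes both signs, is nonzero almost everywhere, and has $|\delta|\le1/2$. Over the laws (1) with this $\delta$ and with $\delta\Psi\in\mathcal H(\beta,1)$, the minimax mean absolute error for $\xi$ is at least $C_\delta\, n^{-\beta/(2\beta+1)}$, for some $C_\delta>0$.*

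### 3.2 An Unknown First Stage

Define
$$
r_1=\frac{\beta}{2\beta+1},\qquad r_2=\frac{4\beta-2}{4\beta+d+1},\qquad r_3=\frac{\beta^2}{2\beta+d}.
$$
The following is our main result.

**Theorem 1.** *Let $\beta>1$ and $d\geq 1$, and let $R_n=\inf_{\widehat\xi}\sup_{P\in\mathcal P}\mathbb E_P|\widehat\xi-\xi(P)|$. For every $\varepsilon>0$ there is a constant $C$ such that*
$$
n^{-r_1}+n^{-r_2}+n^{-r_3-\varepsilon}\ \lesssim\ R_n\ \lesssim\ n^{-r_1}+n^{-r_2}(\log n)^C+n^{-r_3+\varepsilon},
$$
*where the implied constants may depend on $\varepsilon$. Hence $R_n=n^{-\min(r_1,r_2,r_3)+o(1)}$, and $R_n\asymp n^{-r_1}$ if $r_1<\min(r_2,r_3)$. The same bounds hold for $\zeta$. The lower bound holds over the laws in $\mathcal P$ of the form (1).*

The exponent equals $r_1$ exactly when $d\le\min\{4\beta-1-2/\beta,\ \beta(2\beta-1)\}$. The table gives two examples.

| Smoothness | $r_1$ is smallest | $r_2$ is smallest | $r_3$ is smallest |
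|---|---|---|---|
| $\beta=2$ | $2/5$, for $d\le6$ | only in the tie at $d=6$ | $4/(d+4)$, for $d\ge6$ |
| $\beta=3$ | $3/7$, for $d\le10$ | $10/(d+13)$, for $11\le d\le57$ | $9/(d+6)$, for $d\ge57$ |

The three terms have the following interpretations.

1. In a layer of width $b$ around the zero set, the effect can move by $b^{\beta-1}$ while $\gamma$ moves by only $b^\beta$. This changes the ATE by $b^\beta$, and cannot be detected when $nb^{2\beta+1}\lesssim1$.
2. Small wiggles of $\delta$ and $\gamma$ in this layer may be correlated. Division by $\delta$ magnifies their contribution, so $r_2$ is below the classical $4\beta/(4\beta+d)$.
3. The zero set can be located only to within about $n^{-\beta/(2\beta+d)}$. Changes in a thinner layer can be hidden by displacing the set at random. Raising this width to the power $\beta$ gives $n^{-r_3}$.

## 4 Estimation and Inference

### 4.1 A Regularized Target

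Let $K$ be an even $C^\infty$ function that is supported in $[-1,1]$, equals one on $[-1/2,1/2]$, and satisfies $\int u^kK(u)\,du=0$ for all integers $0\le k\le\beta$. One obtains such a function by adding bumps in $1/2<|u|<1$ to a smooth cutoff. Define
$$
\kappa_t(u)=\frac{1-K(u/t)}{u},\qquad \xi_t=\mathbb E\{\gamma\,\kappa_t(\delta)\}=\xi-\mathbb E\{\Psi K(\delta/t)\}.
$$
The function $\kappa_t$ is odd and smooth, equals $1/u$ for $|u|\ge t$, and satisfies $|\kappa_t^{(k)}(u)|\lesssim(t+|u|)^{-k-1}$. It drops the subjects closest to the zero set and transfers their weight to their neighbors. We write $w_t=t+|\delta|$.

**Lemma 2.** *There is $u_0>0$ such that, for all $P\in\mathcal P$ and $0<t\le u_0/3$:*

*(a) $|\mathbb E\{\Psi K(\delta/t)\}|+|\mathbb E\{\rho\Psi K(\delta/t)\}|\lesssim t^\beta$;*

*(b) $\mathrm{vol}\{|\delta|\le u\}\lesssim u$ for all $u>0$, and $\int w_t^{-m}\lesssim t^{1-m}$ for each $m\ge2$;*

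*(c) if $\delta$ has no zero then $|\delta|>u_0$ everywhere, and otherwise $\mathrm{vol}\{2t\le\delta\le3t\}\gtrsim t$.*

If $\pi_z$ and $\delta$ were known, the sample mean of $\tilde ZY\kappa_t(\delta)/\pi_Z$ would have error $\lesssim t^\beta+(nt)^{-1/2}$. It would therefore attain $n^{-r_1}$ in every dimension. The terms $r_2$ and $r_3$ are the cost of learning the first stage.

### 4.2 One-Step Estimation

Suppose $\widehat\pi_z,\widehat\lambda_z,\widehat\mu_z$ are trained on an independent sample, and let $\mathbb P_n$ denote the sample mean. We propose $\widehat\xi_t=\mathbb P_n(\widehat\varphi)$, where
$$
\widehat\varphi=\widehat\gamma\,\kappa_t(\widehat\delta)+\frac{2Z-1}{\widehat\pi_Z}\Big\{\kappa_t(\widehat\delta)(Y-\widehat\mu_Z)+\widehat\gamma\,\kappa_t'(\widehat\delta)(A-\widehat\lambda_Z)\Big\}.
$$
For subjects with $|\widehat\delta|\ge t$, this is the summand used by Wang and Tchetgen Tchetgen (2018) and Levis et al. (2024). Let $\widehat\sigma^2$ be its sample variance.

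**Theorem 2.** *Suppose all nuisance errors are at most $e_n$ in supremum norm, with probability tending to one uniformly over $\mathcal P$. Let $t\to0$ with $e_n=o(t)$.*

*(a) Uniformly over $\mathcal P$, $\ \widehat\xi_t-\xi=O_P\{t^\beta+(nt)^{-1/2}+e_n^2/t\}$.*

*(b) Suppose also that $nt\to\infty$, $nt^{2\beta+1}\to0$ and $ne_n^4=o(t)$. Then the coverage of*
$$
\widehat\xi_t\pm z_{1-\alpha/2}\,\widehat\sigma/\sqrt n
$$
*tends to $1-\alpha$, uniformly over the laws in $\mathcal P$ with $\mathrm{Var}(Y\mid X,Z,A)\ge c$. For these laws, the length is of order $(nt)^{-1/2}$ if $\delta$ has a zero. If it has none, the length is of order $n^{-1/2}$, and $\widehat\xi_t$ equals the usual one-step estimator with probability tending to one.*

Standard smoothers achieve $e_n\asymp n^{-\beta/(2\beta+d)}\log n$. If $d<2\beta^2/(\beta+1)$, the choice $t=n^{-1/(2\beta+1)}$ then attains the minimax rate, and a slightly smaller $t$ satisfies (b).

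**Remark 2.** Some regularization is needed. Suppose $\widehat\delta$ is Lipschitz and takes both signs. Integrating along parallel segments that join the two signs gives $\int|\widehat\delta|^{-1}=\infty$. If $\mathrm{Var}(Y\mid X,Z,A)\ge c$, the unregularized summand therefore has no mean.

### 4.3 Higher-Order Estimation

In higher dimensions we must estimate further terms of the expansion. Let $W=(1,Z,A,Y,ZA,ZY)$ and $\eta(x)=f(x)\mathbb E(W\mid X=x)$. Then $\delta=D(\eta)$ and $f\gamma=G(\eta)$, where
$$
D(\eta)=\frac{\eta_5}{\eta_2}-\frac{\eta_3-\eta_5}{\eta_1-\eta_2},\qquad G(\eta)=\eta_1\left\{\frac{\eta_6}{\eta_2}-\frac{\eta_4-\eta_6}{\eta_1-\eta_2}\right\}.
$$
Thus $\xi_t=\int\phi(\eta(x))\,dx$ with $\phi=G\,\kappa_t(D)$.

**Tuning.** Put
$$
p_0=\frac1{2\beta+d},\qquad q_0=\min\left\{\frac1{2\beta+1},\ \beta p_0-\frac\varepsilon\beta\right\},\qquad M=\lceil\beta/\varepsilon\rceil,
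$$
with $\varepsilon\in(0,1)$ small enough that $q_0\ge p_0$. Let $\ell=2^{-j_0}$ and $t=2^{-J}$, where $j_0=\lceil p_0\log_2n\rceil$ and $J=\lceil q_0\log_2n\rceil$.

We use tensor-product, boundary-corrected orthonormal wavelets of class $C^{M+2}$ with more than $\beta$ vanishing moments (Cohen, Daubechies and Vial, 1993; Giné and Nickl, 2016, Section 4.3). Multiply the basis functions at scale $a=2^{-j}$ by $a^{d/2}$, and call them $\psi_{j\nu}$. They are supported in boundedly overlapping cubes of side $\asymp a$, and $|\partial^\alpha\psi_{j\nu}|\lesssim a^{-|\alpha|}$ for $|\alpha|\le M+2$. In this normalization, a function of bounded $\beta$-Hölder norm has detail coefficients $O(a^\beta)$.

**Construction.** Split the data into folds $0,\dots,M$ of size $\asymp n$. Fold 0 gives the empirical projection estimator $\widehat\eta$ at scale $\ell$. Write
$$
\Delta=\eta-\widehat\eta=\sum_{j\ge j_0}\Delta_j,\qquad \Delta_j=\sum_\nu\theta_{j\nu}\psi_{j\nu},
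$$
where $\Delta_{j_0}$ lies in the approximation space at scale $\ell$ and the later terms are the successive details. Given $\widehat\eta$, the empirical coefficients from fold $i$ yield an unbiased estimator $\widehat\Delta_j^{(i)}$.

For $2\le m\le M$ and $\mathbf j\in\{j_0,\dots,J\}^m$, let
$$
\widehat T_{\mathbf j}=\int\phi^{(m)}(\widehat\eta)\big[\widehat\Delta^{(1)}_{j_1},\dots,\widehat\Delta^{(m)}_{j_m}\big].
$$
Let $b$ be the smallest of the scales $2^{-j_i}$, and let $a_1,\dots,a_k$ be the others, so that $k=m-1$. Set
$$
B_{\mathbf j}=b^\beta\prod_{i=1}^k\frac{a_i^\beta}{b},\qquad S_{\mathbf j}=(nb)^{-1/2}\prod_{i=1}^k\frac{(na_i^d)^{-1/2}}{b}. \tag{2}
$$
Up to logarithms, these bound the cost of omitting the term and the cost of estimating it, respectively. We keep the terms that are cheaper to estimate:
$$
\widehat\xi_{\mathrm{HO}}=\int\{\phi(\widehat\eta)-\phi'(\widehat\eta)\widehat\eta\}+\mathbb P^{(1)}_n\{\phi'(\widehat\eta(X))W\}+\sum_{m=2}^M\frac1{m!}\sum_{\mathbf j:\,S_{\mathbf j}\le B_{\mathbf j}}\widehat T_{\mathbf j}.
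$$
Here $\mathbb P_n^{(1)}$ averages over fold 1. The estimate is truncated to $[-1,1]$. It is set to zero if $\widehat\eta_2$ or $\widehat\eta_1-\widehat\eta_2$ falls below $c^2/2$ anywhere.

For $\zeta$, replace the leading factor $\eta_1$ of $G$ by $\eta_3$ and divide by $\mathbb P_n(A)$ before truncating, returning zero if $\mathbb P_n(A)=0$.

**Theorem 3.** *There is a constant $C$ such that*
$$
\sup_{P\in\mathcal P}\mathbb E_P|\widehat\xi_{\mathrm{HO}}-\xi|\lesssim n^{-r_1}+n^{-r_2}(\log n)^C+n^{-r_3+\varepsilon}.
$$
*The same bound holds for the estimator of $\zeta$.*

Pointwise, $\phi^{(m)}(\widehat\eta)$ can be as large as $t^{-m}$, which is too large to give this rate. The main step of the proof shows that contributions from the two sides of the zero set cancel. Against a wavelet of scale $b\ge t$, the derivative acts as if its size were only $b^{-m}$.

## 5 Discussion

Homogeneity assumptions free identification from monotonicity, but at a statistical cost. If the direction of encouragement varies smoothly with covariates, no finite Hölder smoothness restores the root-$n$ minimax rate. For transversal crossings, Theorem 1 gives the cost exactly at the level of exponents. In practice, analysts targeting the ATE should check whether the estimated first stage takes both signs. Under the conditions of Theorem 2, the regularized one-step estimator covers both cases, and loses nothing asymptotically when the sign is constant.

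Several questions remain. Our bounds differ by logarithms in the second regime, and by an arbitrarily small power of $n$ in the third. We have assumed one known smoothness level for all nuisance functions, including the covariate density. Adaptation, rougher densities, extra smoothness of the effect itself, and tangential zeros would each need further work.

## Appendix A: Proofs of Results in Section 3

**Proof of Lemma 1.** Let $U$ be a fair sign, independent of $(X,Z)$. Using independent uniform errors, generate $A$ and $Y$ so that
$$
\mathbb E(\tilde A\mid X,Z,U)=\delta\tilde Z+U/2,\qquad \mathbb E(\tilde Y\mid X,Z,A,U)=\Psi\tilde A-2\Psi U.
$$
Both expressions lie in $[-1,1]$, and $Z$ does not enter the second. Given $(X,U)$, the additive effect of $Z$ on $A$ is $\delta$. Given $(X,U,Z,A)$, the mean of $Y(1)-Y(0)$ is $\Psi$. Given $(X,Z)$, the means of $\tilde A$, $\tilde Y$ and $\tilde A\tilde Y$ are $\delta\tilde Z$, $\delta\Psi\tilde Z$ and $0$. These three means determine the law (1). ∎

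**Proof of Proposition 1.** Choose two small interior balls of equal radius on which $\delta$ has opposite signs. Put $b=n^{-1/(2\beta+1)}$, and join the balls by $\asymp b^{1-d}$ parallel segments at mutual distance at least $3b$. Each segment contains a zero $x_\nu$ of $\delta$.

Let $\chi\ge0$ be a nonzero smooth function supported in the unit ball. Compare $\Psi_0=0$ with
$$
\Psi_1(x)=c_1b^{\beta-1}\sum_\nu\chi\{(x-x_\nu)/b\}.
$$
The function $v\mapsto\chi(v)\delta(x_\nu+bv)/b$ has bounded $\beta$-Hölder norm. Hence $\delta\Psi_1\in\mathcal H(\beta,1)$ and $|\Psi_1|\le1/3$ for small $c_1$.

The two values of $\xi$ differ by $\asymp b^\beta$. The $\chi^2$ divergence for one observation is $\lesssim\int(\delta\Psi_1)^2\lesssim b^{2\beta+1}=1/n$. The $n$-sample divergence is therefore bounded, and Le Cam's two-point argument gives the result. ∎

**Proof of Theorem 1.** The upper bound is Theorem 3. For the lower bound, let $u=x_1-1/2$. Proposition 1 with $\delta=u/2$ gives the term $n^{-r_1}$, since all the laws involved belong to $\mathcal P$. This settles $d=1$, where $r_1$ is smallest.

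Now let $d\ge2$, and fix an integer $k\ge1$. We will show that
$$
R_n\gtrsim b^\beta(a^\beta/b)^k \tag{3}
$$
whenever $a\to0$ and
$$
a^\beta\le b\le a,\qquad na^{2\beta+d}\le1,\qquad (na^{2\beta+d})^k\,nb^{2\beta+1}\le1. \tag{4}
$$

*Step 1: the laws.* Write $x=(x_1,x')$. Place $N\asymp a^{1-d}$ disjoint cubes of side $a$, with centers $x_\nu=(1/2,x'_\nu)$. Fix three smooth functions:

- $\chi$ is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$;
- $\omega$ is supported in $[-1/4,1/4]^{d-1}$ and has integral one;
- $g$ is supported in $[-1/4,1/4]$, and $\int gh=h(0)$ for every polynomial $h$ of degree at most $k$.

Let $c_1\le1$ be a small constant, and put $\tau=c_1a^\beta/b\le1$ and $v=u/b$. Outside the cubes, set $\delta=u/2$ and $\gamma=0$. Cube $\nu$ has parameters $\theta\in\{0,\dots,k\}$ and $\sigma\in\{-1,0,1\}$, and on it we set
$$
\delta=\frac12\Big\{u-c_1a^\beta\theta\,\chi\Big(\frac{x-x_\nu}a\Big)\Big\},\qquad
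\gamma=c_1\sigma b^\beta\,\omega\Big(\frac{x'-x'_\nu}a\Big)g(v)\prod_{i=0}^k(v-\tau i).
$$
On the support of $\gamma$ we have $\delta=b(v-\tau\theta)/2$. Thus $\gamma$ vanishes at every possible position of the zero set, and
$$
\Psi=2c_1\sigma b^{\beta-1}\,\omega\Big(\frac{x'-x'_\nu}a\Big)g(v)\prod_{i\ne\theta}(v-\tau i).
$$
Since $b\le a$ and $\tau\le1$, both $\gamma$ and $\delta-u/2$ have $\beta$-Hölder norm $O(c_1)$. For small $c_1$ we also have $|\Psi|\le1/3$ and $\partial_1\delta\ge1/4$, and $|\delta|\le c$ implies $c\le x_1\le1-c$. The laws (1) therefore belong to $\mathcal P$.

*Step 2: the priors.* Under the prior $\Pi_\pm$, the cubes are independent. With probability $1/2$, set $(\theta,\sigma)=(0,0)$. Otherwise draw $\theta\sim\mathrm{Bin}(k,1/2)$ and set $\sigma=\pm(-1)^\theta$.

By the choice of $g$, the integral of $\Psi$ over a cube is
$$
2c_1\sigma b^\beta a^{d-1}\prod_{i\ne\theta}(-\tau i),
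$$
which vanishes unless $\theta=0$. Therefore
$$
\xi=\pm2c_1k!\,(-\tau)^kb^\beta a^{d-1}N_0,\qquad N_0\sim\mathrm{Bin}(N,2^{-k-1}).
$$
Since $N\to\infty$, we have $|\xi|\gtrsim b^\beta(a^\beta/b)^k$ with probability tending to one. The sign of $\xi$ is opposite under the two priors.

*Step 3: the mixtures are close.* First let the sample size be Poisson with mean $2n$, so that the data in different cubes are independent. Let $\Lambda_{\theta\sigma}$ be the likelihood ratio in one cube, relative to the parameters $(0,0)$.

For Poisson processes with intensities $2nh$ and $2nh'$, the product of the likelihood ratios has mean $\exp\{2n\int(h-h_0)(h'-h_0)/h_0\}$ under the reference intensity $2nh_0$. The density (1) is affine in $(\theta,\sigma)$, and the two directions are orthogonal because only the second contains $\tilde Y$. Hence
$$
\mathbb E_0(\Lambda_{\theta\sigma}\Lambda_{\theta'\sigma'})=\exp(s_1\theta\theta'+s_2\sigma\sigma'),
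$$
where $s_1\lesssim c_1^2na^{2\beta+d}$ and $s_2\lesssim c_1^2nb^{2\beta+1}a^{d-1}$. Both are $O(1)$ by (4).

Let $\Lambda_\pm$ be the mixtures, and let $m_{ll'}$ be the difference between the two prior means of $\theta^l\sigma^{l'}$. This difference is zero for even $l'$. For odd $l'$ it equals $2^{-k}\sum_\theta\binom k\theta(-1)^\theta\theta^l$, which is zero for $l<k$ and is at most $k^l$ in absolute value. Consequently,
$$
\mathbb E_0(\Lambda_+-\Lambda_-)^2=\sum_{l,l'}\frac{s_1^ls_2^{l'}}{l!\,l'!}\,m_{ll'}^2\lesssim s_1^ks_2.
$$
The prior mass at $(0,0)$ gives $\Lambda_-\ge1/2$, so the $\chi^2$ divergence in one cube is also $\lesssim s_1^ks_2$. Over all cubes it is at most $\exp(CNs_1^ks_2)-1$. By (4), this is as small as we wish when $c_1$ is small.

The Poisson sample size is independent of the parameters, and exceeds $n$ with probability tending to one. The two $n$-sample mixtures can thus be made to have total variation distance at most $1/2$. Every estimator then has the wrong sign, or is zero, with probability at least $1/4$ under one of the priors. Together with Step 2, this proves (3).

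*Step 4: the scales.* Take $k=1$ and $a=b=n^{-2/(4\beta+d+1)}$. Then (4) holds, and (3) gives $n^{-r_2}$.

The third term needs proof only if $r_3<r_1$, that is, if $\beta(2\beta+1)<2\beta+d$. In that case take $b=a^\beta$ and $a=n^{-p}$, with
$$
p=\frac{k+1}{k(2\beta+d)+\beta(2\beta+1)}\ \ge\ \frac1{2\beta+d}.
$$
Again (4) holds, and (3) gives $n^{-\beta^2p}$. Since $\beta^2p\to r_3$ as $k\to\infty$, a large fixed $k$ gives $n^{-r_3-\varepsilon}$. Finally, $\zeta=\xi$ for all the laws used. ∎

## Appendix B: Proofs of Results in Section 4

**Proof of Lemma 2.** Because $\beta>1$, the gradient of $\delta$ has a modulus of continuity that is uniform over $\mathcal P$. Choose $0<s<c/2$ so that the gradient changes by at most $c/2$ over distance $2s$, and put $u_0=cs/4$. Fix a finite smooth partition of unity whose members have supports of diameter at most $s$.

Consider a member $\chi$ whose support contains a point with $|\delta|\le u_0$. Let $i$ be the coordinate that Assumption 3 gives at this point. For any $x$ in the support with $|\delta(x)|\le u_0$, consider the segment of half-length $s$ through $x$ in direction $i$. It lies in the cube, and it contains the part of its line on which $\chi\neq0$. Moreover $|\partial_i\delta|\ge c/2$ along it, so $\delta$ is monotone there and takes every value in $[-u_0,u_0]$.

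Parametrize this part of the segment as $x(u)$, with $\delta(x(u))=u$. Then $x(\cdot)$ has bounded $\beta$-Hölder norm, and so does $\bar\gamma(u)=\gamma(x(u))$. Assumption 1 gives $\bar\gamma(0)=0$. Therefore
$$
\Psi(x(u))=\frac{\bar\gamma(u)}u=\int_0^1\bar\gamma'(vu)\,dv
$$
has bounded $(\beta-1)$-Hölder norm. The same is true of $\chi$, $f$, $\rho$ and the Jacobian $|x_i'(u)|$, as functions of $u$.

Change variables on each such line, integrate over the lines, and sum over the partition. This gives
$$
\mathbb E\{\Psi K(\delta/t)\}=\int K(u/t)h(u)\,du,
$$
where $h$ has bounded $(\beta-1)$-Hölder norm on $[-u_0,u_0]$. The moment conditions on $K$ remove the Taylor polynomial of $h$ at zero, leaving $O(t\cdot t^{\beta-1})$. The argument is unchanged with the factor $\rho$, which proves (a).

The same change of variables gives $\mathrm{vol}\{|\delta|\le u\}\lesssim u$ for $u\le u_0$, and hence for all $u$. Summing over dyadic shells completes (b).

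For (c), we have seen that a point with $|\delta|\le u_0$ produces a zero. Given a zero, we have $|\delta|\le u_0$ on a neighborhood of fixed radius. The segments through this neighborhood each meet $\{2t\le\delta\le3t\}$ in length $\gtrsim t$. ∎

**Proof of Theorem 2.** Condition on a training sample with errors at most $e_n$. Then $t+|\widehat\delta|\asymp w_t$ and $|\widehat\gamma|\lesssim w_t$. On the segment from $(\widehat\gamma,\widehat\delta)$ to $(\gamma,\delta)$, the map $(g,u)\mapsto g\kappa_t(u)$ therefore has first derivatives $O(w_t^{-1})$ and second derivatives $O(w_t^{-2})$. Also
$$
\mathbb E\Big\{\frac{2Z-1}{\widehat\pi_Z}(Y-\widehat\mu_Z)\,\Big|\,X\Big\}=\gamma-\widehat\gamma+O(e_n^2),
$$
and likewise for $A$. Taylor's theorem gives $\mathbb E(\widehat\varphi\mid X)=\gamma\kappa_t(\delta)+O(e_n^2w_t^{-2})$. In addition, $|\widehat\varphi|\lesssim w_t^{-1}$. By Lemma 2, the bias is $O(t^\beta+e_n^2/t)$ and $\sigma^2=\mathrm{Var}(\widehat\varphi)\lesssim1/t$. This proves (a).

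For (b), conditioning on $(X,Z,A)$ shows that $\sigma^2\gtrsim\int\kappa_t(\widehat\delta)^2$. Suppose first that $\delta$ has a zero. Lemma 2(c) then gives $\sigma^2\asymp1/t$, so the bias is $o(\sigma/\sqrt n)$. Furthermore,
$$
\frac{\sup|\widehat\varphi|}{\sigma\sqrt n}\lesssim(nt)^{-1/2}\to0.
$$
The Berry–Esseen theorem gives uniform asymptotic normality, and Chebyshev's inequality gives $\widehat\sigma/\sigma\to1$.

If $\delta$ has no zero, then $|\delta|>u_0$. For large $n$ the regularization is inactive, $\widehat\varphi$ is bounded, and $\sigma\asymp1$. The bias is $O(e_n^2)=o(n^{-1/2})$, and the same argument applies. ∎

We prepare for Theorem 3 with two lemmas. From now on, let $e_n=\ell^\beta\log n$. Then
$$
e_n/t\lesssim n^{-\varepsilon/\beta}\log n,\qquad (nt)^{-1/2}\lesssim t^\beta\asymp n^{-r_1}+n^{-r_3+\varepsilon}. \tag{5}
$$
Since $n\ell^d\asymp\ell^{-2\beta}$, Bernstein's inequality shows that all coefficients of $\Delta_{j_0}$ are at most $e_n$, with probability $1-O(1/n)$. We condition on fold 0 and work on this event. Summing the wavelet expansions and using $\beta>1$, we obtain
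$$
|\theta_{j\nu}|\lesssim2^{-j\beta}\log n,\qquad \|\Delta\|_\infty\lesssim e_n,\qquad \|\nabla\Delta\|_\infty=o(1),\qquad |\partial^\alpha\widehat\eta|\lesssim\ell^{1-|\alpha|}, \tag{6}
$$
where the last bound holds for $1\le|\alpha|\le M+2$.

Each entry of $\phi^{(m)}$ has the form
$$
\sum_{l=0}^mH_l\,\kappa_t^{(l)}(D), \tag{7}
$$
where the $H_l$ are fixed smooth functions near the range of $\eta$, and $H_m$ contains the factor $G$. Within distance $O(e_n)$ of $\eta(x)$, Assumption 1 and (5) give $|G|\lesssim w_t(x)$ and $t+|D|\asymp w_t(x)$. On this neighborhood, therefore,
$$
\|\phi^{(m)}\|\lesssim w_t(x)^{-m}. \tag{8}
$$

**Lemma 3 (Cancellation).** *Let $t\le b\le\ell$ and $m\le M$. Suppose $\psi\in C^{M+2}([0,1]^d)$ is supported in a cube $Q\subset[0,1]^d$ of side $\asymp b$, with $|\partial^\alpha\psi|\lesssim b^{-|\alpha|}$ for $|\alpha|\le M+2$. Then*
$$
\Big\|\int\phi^{(m)}(\widehat\eta)\,\psi\Big\|\lesssim\int_Qw_b^{-m}.
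$$

**Proof.** If $|\delta|\ge b$ throughout $Q$, this follows from (8). Otherwise $|\delta|\lesssim b$ on $Q$, and we must prove the bound $b^{d-m}$.

Let $\widehat\delta=D(\widehat\eta)$. By Assumption 3 and (6), there is a coordinate $i$ such that $|\partial_i\widehat\delta|\ge c/4$ near $Q$, and $Q$ stays away from the faces $x_i\in\{0,1\}$. Since $|G(\widehat\eta)|\lesssim b$ on $Q$, (6) also gives
$$
|\partial^\alpha\{H_l(\widehat\eta)\psi\}|\lesssim b^{\,l+1-m}\,b^{-|\alpha|},\qquad 0\le l\le m.
$$

On each line in direction $i$, substitute $\widehat\delta=bv$. By (6), the map $v\mapsto x_i/b$ has bounded derivatives of orders $1,\dots,M+2$. Also $\kappa_t^{(l)}(bv)=b^{-l-1}\kappa^{(l)}_{t/b}(v)$. The line integral of the $l$th term of (7), multiplied by $\psi$, is therefore
$$
b^{1-m}\int\kappa_{t/b}^{(l)}(v)h(v)\,dv,
$$
where $h$ is supported in a fixed interval $[-C,C]$ and has bounded $C^{M+1}$ norm.

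Integrate by parts $l$ times. Because $\kappa_{t/b}$ is odd and $|\kappa_{t/b}(v)|\lesssim1/|v|$, the last integral has absolute value
$$
\Big|\int_0^C\kappa_{t/b}(v)\{h^{(l)}(v)-h^{(l)}(-v)\}\,dv\Big|\lesssim1.
$$
Integrating over the other coordinates contributes the factor $b^{d-1}$. ∎

**Lemma 4 (Balance of Scales).** *For the quantities in (2), $\ \min(B_{\mathbf j},S_{\mathbf j})\lesssim n^{-r_2}+t^{\beta-1}\ell^\beta$.*

**Proof.** Write $b=n^{-q}$, and write the geometric mean of the $a_i$ as $n^{-p}$. Dyadic rounding affects only constants, so we may take $(p,q)$ in the triangle $p_0\le p\le q\le q_0$. Then $B_{\mathbf j}=n^{-E}$ and $S_{\mathbf j}=n^{-F}$, where
$$
E=\beta q+k(\beta p-q),\qquad F=\frac{1-q}2+k\Big(\frac{1-dp}2-q\Big).
$$
It follows that
$$
2(F-E)=\{1-(2\beta+1)q\}+k\{1-(2\beta+d)p\}. \tag{9}
$$
We must show that $\max(E,F)\ge r'$, where $r'=\min\{r_2,(\beta-1)q_0+\beta p_0\}$. Recall that $q_0\le\beta p_0$. If $k\ge\beta$, then
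$$
E\ge\beta q+\beta(\beta p_0-q)=\beta^2p_0\ge r'.
$$

Now let $1\le k<\beta$, and suppose that $\max(E,F)<r''<r'$ at some point. On the side $q=q_0$ we have $E\ge r'$. We can therefore increase $q$ until $E=r''$, and this decreases $F$. Thus $F<E$ somewhere on the segment $\{E=r''\}$ of the triangle. By linearity, $F<E$ at an endpoint of this segment. That endpoint lies on the side $p=p_0$ or on the side $p=q$.

On the side $p=p_0$, (9) is nonnegative because $q_0\le1/(2\beta+1)$. On the side $p=q$ we have $q=r''/\{k(\beta-1)+\beta\}$, and $F<E$ gives
$$
r''>\frac{(k+1)\{k(\beta-1)+\beta\}}{k(2\beta+d)+2\beta+1}
\ge\frac{(k+1)\{k(\beta-1)+\beta\}}{k(4\beta+d+1)}
=r_2+\frac{(k-1)(\beta-1-\beta/k)}{4\beta+d+1}.
$$
The last fraction is nonnegative, both for $k=1$ and for $2\le k<\beta$. This contradicts $r''<r_2$. ∎

**Proof of Theorem 3.** The complement of the event used in (6) contributes $O(1/n)$ to the risk, so we work on that event.

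*Step 1: expansion.* By Lemma 2(a), $|\xi-\xi_t|\lesssim t^\beta$. Taylor's theorem and (8) give
$$
\xi_t=\sum_{m=0}^M\frac1{m!}\int\phi^{(m)}(\widehat\eta)[\Delta,\dots,\Delta]+O\{(e_n/t)^{M+1}\}.
$$
The remainder is $O(1/n)$ by (5) and the choice of $M$. The terms $m=0,1$ are estimated without bias, with variance $\lesssim n^{-1}\int w_t^{-2}\lesssim(nt)^{-1}$.

For $m\ge2$, replace $\Delta$ by $\sum_{j\le J}\Delta_j$, which differs from it by $O(t^\beta)$. This costs
$$
\lesssim t^\beta e_n^{m-1}\int w_t^{-m}\lesssim t^\beta.
$$
What remains is a sum of $O\{(\log n)^M\}$ terms
$$
T_{\mathbf j}=\int\phi^{(m)}(\widehat\eta)[\Delta_{j_1},\dots,\Delta_{j_m}].
$$
Each $\widehat T_{\mathbf j}$ is unbiased for $T_{\mathbf j}$, because the folds are independent. In the next two steps we suppress powers of $\log n$, and order the scales so that $a_m=b$ is the smallest.

*Step 2: omitted terms.* A product $\psi_{j_1\nu_1}\cdots\psi_{j_m\nu_m}$ satisfies the conditions of Lemma 3 on the supporting cube of its finest factor. For each finest factor, only $O(1)$ such products are nonzero. By (6) and Lemma 2(b),
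$$
|T_{\mathbf j}|\lesssim\prod_{i=1}^ma_i^\beta\int w_b^{-m}\lesssim B_{\mathbf j}.
$$

*Step 3: estimated terms.* Since $W$ and $f$ are bounded and the original basis is orthonormal, the estimated coefficients at scale $a$ have a covariance matrix of operator norm $\lesssim(na^d)^{-1}$.

Write $\widehat T_{\mathbf j}-T_{\mathbf j}=\sum_{I\ne\emptyset}T^I$, with $I\subset\{1,\dots,m\}$. In $T^I$, factor $i$ is the estimation error $\widehat\Delta^{(i)}_{j_i}-\Delta_{j_i}$ if $i\in I$, and is $\Delta_{j_i}$ otherwise. Thus $T^I$ is a multilinear form in independent centered vectors. Its variance is at most a constant times $\prod_{i\in I}(na_i^d)^{-1}$ times the sum of its squared coefficients.

Let $i^*\in I$ have the smallest scale in $I$, taking $i^*=m$ if $m\in I$. By Lemma 3, each coefficient is
$$
\lesssim\prod_{i\notin I}a_i^\beta\int_{Q^*}w_b^{-m},
$$
where $Q^*$ is a fixed dilate of the cube supporting factor $i^*$. Each such cube corresponds to $O(1)$ nonzero coefficients. By Cauchy–Schwarz and bounded overlap,
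$$
\sum_{Q^*}\Big(\int_{Q^*}w_b^{-m}\Big)^2\lesssim a_{i^*}^d\int w_b^{-2m}\lesssim a_{i^*}^d\,b^{1-2m}.
$$
Hence
$$
\mathrm{Var}(T^I)\lesssim\frac{b^{1-2m}}n\prod_{i\in I\setminus\{i^*\}}(na_i^d)^{-1}\prod_{i\notin I}a_i^{2\beta}.
$$
Every scale $a\le\ell$ satisfies $a^{2\beta}\lesssim(na^d)^{-1}$. Apply this to each $i\notin I$ with $i<m$. If $m\notin I$, also use $b^{2\beta}\le a_{i^*}^{2\beta}\lesssim(na_{i^*}^d)^{-1}$. In all cases, $\mathrm{Var}(T^I)\lesssim S_{\mathbf j}^2$.

*Step 4: conclusion.* By the inclusion rule, each term contributes at most $\min(B_{\mathbf j},S_{\mathbf j})$ to the mean absolute error, up to logarithms. By Lemma 4, the total error is
$$
\lesssim t^\beta+(nt)^{-1/2}+(\log n)^C\big(n^{-r_2}+t^{\beta-1}\ell^\beta\big).
$$
Since $\ell^\beta/t\lesssim n^{-\varepsilon/\beta}$, the claimed bound follows from (5).

The same proof applies to $\mathbb E(\rho\Psi)$, using the second bound in Lemma 2(a). Finally, $\rho\ge c|\delta|$, so Lemma 2(b) gives $P[A=1]\gtrsim1$. Dividing by $\mathbb P_n(A)$ and truncating therefore changes the bound only by a constant factor and an added $O(n^{-1/2})$. This proves the result for $\zeta$. ∎
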